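\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\bf Distributed Graph Clustering in\\ Nearly Optimal Rounds and Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
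In distributed graph clustering the nodes of a network have to find out, by talking to their neighbours, which cluster they belong to. Sun and Zanetti gave an algorithm for networks that consist of $k$ clusters of balanced size. If the clusters have spectral gap $\lambda$, it takes $\Ot(1/\lambda)$ rounds and sends $\Ot(kn/\lambda^2)$ words, and it needs the conductance of the clusters to be smaller than $\lambda$ by a factor that grows with both $k$ and $n$.

We determine the round and message complexity of the problem up to poly-logarithmic factors. We give an algorithm in which every node calls one neighbour per round and exchanges $O(\log n)$ bits with it. It stops after $\Ot(1/\sqrt{\lambda})$ rounds and $\Ot(n/\sqrt{\lambda})$ messages. In an arbitrary weighted graph it recovers, simultaneously, every set of inner spectral gap at least $\lambda$ and conductance $\phi\le c_0\lambda$, with relative error $O(\phi/\lambda)$. Here $c_0$ is an absolute constant, and nothing is assumed about the number of clusters, their sizes, or the rest of the graph. We also prove that $\Omega(\log n/\sqrt{\lambda})$ rounds and $\Omega(n/\sqrt{\lambda})$ messages are necessary, already for two clusters of equal size.

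\vspace{0.5cm}
\textbf{Keywords:} graph clustering, gossip algorithms, message complexity, graph sparsification
\end{abstract}

\newpage

\section{Introduction}

Many large networks contain groups of nodes that are well connected internally and only loosely attached to everything else. When the network is itself the computing system, no site holds the whole graph, and these clusters have to be found by exchanging messages along the edges. The cost of doing so is measured by the number of rounds and the number of messages.

Sun and Zanetti~\cite{SZ19} showed that both can be small. In their algorithm the nodes first sample a sparse subgraph that has the same clusters as the input, and then run an averaging process on it, so that a dense network is clustered with far fewer messages than it has edges. Their work raises two questions. How many rounds and messages does clustering really need? And can a distributed algorithm cope with clusters that are numerous, of very different sizes, only moderately well separated, and surrounded by nodes that belong to no cluster at all? We answer the first question up to poly-logarithmic factors, with an algorithm that handles all the situations in the second.

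\subsection{Structure of Clusters}

Let $G=(V,E,w)$ be a weighted undirected graph with $n$ nodes and $m$ edges, and let $d_u$ be the weighted degree of node $u$. For $S\subseteq V$ we write $\vol(S)\triangleq\sum_{u\in S}d_u$, and $\partial_G(S)$ for the total weight of the edges leaving $S$. The conductance of $S$ is $\phi_G(S)\triangleq\partial_G(S)/\vol(S)$. The usual way to say that $G$ has $k$ clusters, due to Peng et al.~\cite{PSZ17}, is to bound from below the gap
\[
\Upsilon_G(k)\triangleq\frac{\lambda_{k+1}}{\rho(k)},\qquad\text{where}\quad
\rho(k)\triangleq\min_{\text{partition }S_1,\dots,S_k}\ \max_{1\le i\le k}\phi_G(S_i),
\]
and $0=\lambda_1\le\dots\le\lambda_n\le2$ is the spectrum of the normalised Laplacian. This is a condition on the whole graph. We use a weaker one, which concerns a single set. The \emph{inner gap} of a set $S$ of at least two nodes is
\[
\gamma_G(S)\triangleq\min_g\frac{\sum_{\{u,v\}\in E}w(u,v)\,(g(u)-g(v))^2}{\sum_u d_u\,g(u)^2},
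\]
where $g$ ranges over the nonzero functions that vanish outside $S$ and satisfy $\sum_u d_ug(u)=0$. We call $S$ a \emph{$\lambda$-cluster} if
\begin{equation}\label{eq:cluster}
\gamma_G(S)\ge\lambda\qquad\text{and}\qquad\phi_G(S)\le c_0\lambda,
\end{equation}
where $c_0>0$ is a sufficiently small absolute constant.

This covers the two standard notions of a cluster. If $S$ induces a subgraph of conductance $\varphi$, with volumes measured in $G$, then $\gamma_G(S)\ge\varphi^2/2$ by Cheeger's inequality. If $S$ belongs to a partition achieving $\rho(k)$, then $\gamma_G(S)\ge\lambda_{k+1}-2\rho(k)$ by Lemma~\ref{lem:gap} below.

\subsection{Our Results}

We work in the \emph{gossip model}: in each synchronous round every node may call one neighbour of its choice, and the two exchange $O(\log n)$ bits. Initially a node knows $n$, the parameter of the algorithm, and the weights of its own edges, but not the identities of its neighbours. The notation $\Ot(\cdot)$ hides factors poly-logarithmic in $n$.

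Our first result is a sampling scheme. To preserve clusters of gap $\lambda$, the scheme of~\cite{SZ19} lets every node choose about $1/\lambda$ edges. With one more round, about $1/\sqrt\lambda$ edges suffice. We write $\mL_G$ for the Laplacian of $G$ and $\mD$ for its degree matrix.

\begin{theorem}\label{thm:sparse}
For any graph $G$ and $\theta\in(0,1]$, the nodes can select a reweighted subgraph $G'$ with $\mathbf{E}[\mL_{G'}]=\mL_G$ such that, with high probability,
\begin{enumerate}
\item $\frac12(\mL_G+\theta\mD)\preceq\mL_{G'}+\theta\mD\preceq\frac32(\mL_G+\theta\mD)$;
\item every node selects $O(\log^2n/\sqrt\theta)$ edges.
\end{enumerate}
Messages are sent only along selected edges. The selection takes two rounds if a node may use several edges at once, and $O(\log^2n/\sqrt\theta)$ rounds in the gossip model.
\end{theorem}

Our second and main result is the clustering algorithm. Every node outputs a label, and a \emph{class} is the set of all nodes with a given label.

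\begin{theorem}\label{thm:main}
There are an absolute constant $C\le1/(10c_0)$ and an algorithm in the gossip model that, for any graph $G$ and any $\lambda\in[n^{-O(1)},1]$, stops after $\Ot(1/\sqrt\lambda)$ rounds and sends $\Ot(n/\sqrt\lambda)$ messages of $O(\log n)$ bits. With high probability, for every $\lambda$-cluster $S$ of $G$ there is a class $A$ with
\[
\vol(A\sd S)\le C\cdot\frac{\phi_G(S)}{\lambda}\cdot\vol(S).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose that $\Upsilon_G(k)\ge4/c_0$, and let $S_1,\dots,S_k$ be a partition achieving $\rho(k)$. Given any $\lambda\in[\lambda_{k+1}/4,\lambda_{k+1}/2]$, the algorithm uses $\Ot(1/\sqrt{\lambda_{k+1}})$ rounds and $\Ot(n/\sqrt{\lambda_{k+1}})$ messages, and with high probability it produces distinct classes $A_1,\dots,A_k$ with $\vol(A_i\sd S_i)=O(\vol(S_i)/\Upsilon_G(k))$ for every $i$.
\end{corollary}

Table~\ref{tab:compare} compares the corollary with~\cite{SZ19}. The nodes need no information about $k$ or the sizes of the clusters. If they do not know $\lambda$ either, they can run the algorithm for $\lambda=1,\frac12,\frac14,\dots$ and output one labelling for each value. A set $S$ with $\phi_G(S)\le c_0\gamma_G(S)/2$ is then recovered by the labelling with $\gamma_G(S)/2\le\lambda\le\gamma_G(S)$, which is ready after $\Ot(1/\sqrt{\gamma_G(S)})$ rounds.

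\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Sun and Zanetti~\cite{SZ19} & Corollary~\ref{cor:main}\\
\midrule
Gap $\Upsilon_G(k)$ & $\omega(k^4\log^2(1/\beta)+\log n)$ & a constant\\
Cluster volumes & at least $\beta\vol(V)$ & arbitrary\\
Misclassified volume & $o(\vol(V))$ in total & $O(\vol(S_i)/\Upsilon_G(k))$ for each $S_i$\\
Neighbours used per round & all & one\\
Rounds & $O(\log n/\lambda)$ & $\Ot(1/\sqrt\lambda)$\\
Words sent & $\Ot(m/(\beta\lambda))$ or $\Ot(n/(\beta\lambda^2))$ & $\Ot(n/\sqrt\lambda)$\\
\bottomrule
\end{tabular}
\caption{Here $\lambda=\lambda_{k+1}$ and $\beta\le1/k$. The second bound on the words sent in~\cite{SZ19} uses their sparsifier, which costs another factor of $k$ in the gap.}\label{tab:compare}
\end{table}

Our third result shows that neither cost can be improved by more than poly-logarithmic factors, even for two equal clusters with a very large gap.

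\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $n$ and all $\lambda\in[1/(cn),c]$. Consider the connected unweighted graphs on $\Theta(n)$ nodes that have $\lambda_3\ge\lambda$ and are partitioned into two $\lambda$-clusters $S_1,S_2$ of equal volume and conductance $O(1/n)$. Suppose that on every such graph an algorithm produces, with probability at least $0.9$, classes $A_1,A_2$ with $\vol(A_i\sd S_i)\le\vol(S_i)/10$. Then, in the worst case,
\begin{enumerate}
\item it takes $\Omega(\log n/\sqrt\lambda)$ rounds, even if every node may send unbounded messages to all its neighbours in every round;
\item it sends $\Omega(n/\sqrt\lambda)$ messages in expectation, whatever their length and the number of rounds.
\end{enumerate}
Both bounds hold even if the nodes have unique identifiers and shared randomness.
\end{theorem}

We have not tried to optimise constants or logarithms. The proof gives $O(\log^{14}n/\sqrt\lambda)$ rounds and a very small $c_0$, so for a few balanced and strongly separated expanders the algorithm of~\cite{SZ19} remains the practical choice.

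\subsection{Related Work}

Averaging has also been used for distributed clustering by Becchetti et al.~\cite{BCN17,BCM18}, who mainly study nearly regular graphs with few balanced communities. Kempe and McSherry~\cite{KM04} and Mallmann-Trenn et al.~\cite{MMM18} compute leading eigenvectors in a decentralised way, at a cost that grows with the number of eigenvectors. Distributed expander decompositions~\cite{CS19} apply to every graph, but they lose at least poly-logarithmic factors in the conductance, and so they need not separate clusters with a constant gap. Gossip with short messages has recently been studied for rumour spreading by Dufoulon et al.~\cite{DMP26}.

A constant gap has been handled by centralised algorithms. Sinop~\cite{Sin16} recovers clusters of arbitrary sizes in polynomial time, with relative error of the order of the inverse square root of the gap. Macgregor and Sun~\cite{MS22} show that spectral clustering misclassifies a total volume of $O(\vol(V)/\Upsilon_G(k))$ when the clusters are almost balanced. Both compute $k$ eigenvectors, and both assume that the whole graph is made of clusters. The local algorithm of Allen Zhu et al.~\cite{ALM13} makes assumptions on one set only, as we do, but needs a logarithmic ratio between its spectral gap and its conductance.

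Closest to our setting is the recent work of Kapralov and Kochetkova~\cite{KK26}. They consider regular graphs containing induced $\varphi$-expanders of conductance $\phi\le c\varphi^2$, with the remaining nodes arbitrary. They decide whether two given nodes lie in the same cluster $S$ with somewhat more than $\sqrt{|S|}$ queries, for all but an $O((\phi/\varphi^2)^{1/50})$ fraction of $S$. Their algorithm passes through the size scales in increasing order, and at each scale suppresses the nodes whose filtered walks collide too often. Ours has the same outline. It suppresses nodes by a different mechanism, a potential determined by an equilibrium condition. This equilibrium can be computed for all nodes together with short messages, and it leads to an error linear in $\phi/\varphi^2$.

Several of our ingredients are known. Polynomial filters are used for clustering in~\cite{TPGV16,KKW26}. Zhang~\cite{Zha16} proposed, as a heuristic, to learn a diagonal matrix that removes localised eigenvectors, and Orecchia et al.~\cite{OSV12} modify a random walk to a similar end in their algorithm for balanced cuts. The guarantee in Theorem~\ref{thm:sparse} is that of a ridge spectral sparsifier~\cite{CKLV18}; our contribution there is the number of edges that have to be touched.

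Finally, Gilbert et al.~\cite{GRS18} prove that broadcast needs $\Omega(n/\sqrt\varphi)$ messages on some graphs of conductance $\varphi$, and our message lower bound adapts their construction. In return, Theorem~\ref{thm:sparse} shows that their bound is nearly tight when $\varphi$ is known: for $\theta=\varphi/2$ the graph $G'$ is connected and has $\Ot(n/\sqrt\varphi)$ edges.

\subsection{Organisation}

Section~\ref{sec:pre} fixes the model and the notation. Section~\ref{sec:sparse} proves Theorem~\ref{thm:sparse}. Section~\ref{sec:cluster} contains the clustering algorithm and the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Preliminaries}\label{sec:pre}

The graph $G$ has no loops, parallel edges or isolated nodes, and its weights are positive integers bounded by a fixed polynomial in $n$. Thus $d_u\ge1$, and the nodes know a power of two $U=n^{O(1)}$ with $U\ge\vol(V)$. Degrees and volumes always refer to $G$, also when we work in a subgraph. ``With high probability'' means with probability $1-n^{-a}$, for a constant $a$ as large as we wish. Our algorithms use private randomness, and the nodes draw random $O(\log n)$-bit identifiers, which are distinct with high probability.

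In a round of the CONGEST model every node may send $O(\log n)$ bits along each of its edges. Suppose that each edge of a subgraph is assigned to one of its endpoints, with at most $\Delta$ edges per node. Then a CONGEST round on this subgraph can be simulated by $\Delta$ gossip rounds, in which every node calls along its assigned edges in turn.

For functions $g,h\colon V\to\R$ we use the inner product $\langle g,h\rangle_d\triangleq\sum_ud_ug(u)h(u)$ and its norm $\|\cdot\|_d$. Inner products and norms without a subscript are Euclidean. The indicator function of $S$ is $\one_S$. The Laplacian of a weighted graph $H$ on $V$ is given by $g^{\intercal}\mL_Hg=\sum_{\{u,v\}}w_H(u,v)(g(u)-g(v))^2$. The operator $\mD^{-1}\mL_H$ is self-adjoint for $\langle\cdot,\cdot\rangle_d$, and for $H=G$ its eigenvalues are $\lambda_1,\dots,\lambda_n$. If $\psi$ ranges over a basis that is orthonormal for $\langle\cdot,\cdot\rangle_d$, then the matrix $(\sqrt{d_v}\,\psi(v))_{v,\psi}$ is orthogonal. In particular,
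\begin{equation}\label{eq:basis}
\sum_\psi\psi(u)^2=1/d_u\le1.
\end{equation}

\begin{lemma}\label{lem:gap}
If $S_1,\dots,S_k$ is a partition achieving $\rho(k)$ and $|S_i|\ge2$, then $\gamma_G(S_i)\ge\lambda_{k+1}-2\rho(k)$.
\end{lemma}
\begin{proof}
Let $g$ achieve $\gamma=\gamma_G(S_i)$, with $\|g\|_d=1$. Every $h=\sum_jh_j\one_{S_j}$ is orthogonal to $g$, and $h^{\intercal}\mL_Gh\le2\sum_jh_j^2\,\partial_G(S_j)\le2\rho(k)\|h\|_d^2$. Hence, for every real $t$,
\[
(tg+h)^{\intercal}\mL_G(tg+h)\le\Bigl(|t|\sqrt\gamma+\sqrt{2\rho(k)}\,\|h\|_d\Bigr)^2\le(\gamma+2\rho(k))\,\|tg+h\|_d^2.
\]
These functions form a space of dimension $k+1$, and the Courant--Fischer theorem gives the claim.
\end{proof}

\section{Cluster-Preserving Sparsifiers}\label{sec:sparse}

To see why $1/\sqrt\lambda$ is the right number of samples, picture a cluster built from cliques of $s$ nodes, each joined to the others by a few edges in the pattern of an expander. Its gap is $\lambda\approx1/s^2$. The joining edges look like all the others, so every node has to try most of its edges, but it has only about $s\approx1/\sqrt\lambda$ of them. If the cliques are larger and the gap is the same, more nodes share the search for each joining edge. The scheme below turns this observation into a rule for all graphs.

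\subsection{Algorithm Description}

Split the edges into the $O(\log n)$ sets $E_i\triangleq\{e:2^i\le w(e)<2^{i+1}\}$. A node is \emph{$i$-light} if it has at most $1/\sqrt\theta$ edges in $E_i$, and \emph{$i$-heavy} otherwise.

In the first round, for every $i$, every $i$-light node selects all its edges in $E_i$ and notifies their other endpoints. We set $p_e=1$ for these edges. Each $i$-heavy node $u$ now knows which of its edges in $E_i$ lead to $i$-heavy nodes. Let $h_i(u)$ be their number. In the second round $u$ selects each of them independently with probability
\[
p_i(u)\triangleq\min\left\{1,\ \frac{C'\log n}{h_i(u)\sqrt\theta}\right\},
\]
rounded up to a power of two, where $C'$ is a large constant. The endpoints of a selected edge $e=\{u,v\}$ exchange these probabilities, and so learn the probability $p_e=1-(1-p_i(u))(1-p_i(v))$ with which $e$ was selected. The graph $G'$ consists of the selected edges, with weights $w(e)/p_e$.

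\subsection{Analysis of the Algorithm}

We use the matrix Chernoff bound in the following form.

\begin{lemma}[\cite{Tro12}]\label{lem:chernoff}
Let $X_1,X_2,\dots$ be finitely many independent random positive semidefinite $n\times n$ matrices of norm at most $\xi$, whose expectations sum to the identity. With probability at least $1-2n\e^{-1/(12\xi)}$, all eigenvalues of $\sum_iX_i$ lie in $[1/2,3/2]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The weights make $\mL_{G'}$ unbiased, and the second statement follows from the scalar Chernoff bound. For the first statement let $\mathbf{Q}\triangleq\mL_G+\theta\mD$, and fix a function $g$. If $\{u,v\}\in E_i$ and $v$ is $i$-heavy, then $\theta d_v\ge2^i\sqrt\theta$, and so
\[
w(u,v)(g(u)-g(v))^2+\theta d_vg(v)^2\ge2^i\sqrt\theta\,\bigl((g(u)-g(v))^2+g(v)^2\bigr)\ge2^{i-1}\sqrt\theta\,g(u)^2.
\]
For an $i$-heavy node $u$ there are $h_i(u)$ distinct such nodes $v$. Summing over them gives
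\[
g^{\intercal}\mathbf{Q}g\ge h_i(u)\,2^{i-1}\sqrt\theta\,g(u)^2.
\]
Now let $e=\{u,v\}\in E_i$ have $p_e<1$, and put $h=\min\{h_i(u),h_i(v)\}$. Then $p_e\ge C'\log n/(h\sqrt\theta)$, and
\[
\frac{w(e)}{p_e}(g(u)-g(v))^2\le\frac{2^{i+2}}{p_e}\bigl(g(u)^2+g(v)^2\bigr)\le\frac{16}{p_eh\sqrt\theta}\;g^{\intercal}\mathbf{Q}g\le\frac{16}{C'\log n}\;g^{\intercal}\mathbf{Q}g.
\]
Thus $e$ contributes a matrix of norm at most $16/(C'\log n)$ to $\mathbf{Q}^{-1/2}(\mL_{G'}+\theta\mD)\mathbf{Q}^{-1/2}$. The contributions of $\theta\mD$ and of the edges with $p_e=1$ are deterministic, and can be split into equal summands that obey the same bound. Lemma~\ref{lem:chernoff} completes the proof.
\end{proof}

We can afford a poly-logarithmic number of CONGEST rounds on $G'$. We spend them on sparsifying once more, by the following version of the algorithm of Koutis and Xu~\cite{KX16}.

\begin{lemma}[Theorem~1.2 of \cite{FdV22}, with constant accuracy]\label{lem:fdv}
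In a graph $G'$ with positive, polynomially bounded weights, $O(\log^6n)$ CONGEST rounds suffice to compute, with high probability, a reweighted subgraph $H$ with $\frac12\mL_{G'}\preceq\mL_H\preceq\frac32\mL_{G'}$, together with an orientation of $H$ of out-degree $O(\log^4n)$.
\end{lemma}

From now on $G'$ is the graph of Theorem~\ref{thm:sparse} for $\theta=c_0\lambda$, and $H$ is obtained from it by Lemma~\ref{lem:fdv}. Building $H$ takes $O(\log^8n/\sqrt\lambda)$ gossip rounds, and afterwards a CONGEST round on $H$ costs $O(\log^4n)$ gossip rounds. With high probability,
\begin{equation}\label{eq:H}
\tfrac14(\mL_G-c_0\lambda\mD)\preceq\mL_H\preceq\tfrac94\mL_G+\tfrac34c_0\lambda\mD.
\end{equation}

\section{Distributed Graph Clustering}\label{sec:cluster}

This section describes the algorithm of Theorem~\ref{thm:main} and proves its guarantee.

\subsection{Algorithm}

We rescale the weights of $H$ to $a(u,v)\triangleq48\,w_H(u,v)/\lambda$, and let
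\[
(\A g)(u)\triangleq\frac1{d_u}\sum_va(u,v)\,(g(u)-g(v)).
\]
Every node $u$ maintains a number $W(u)\in[0,3]$, its \emph{potential}, which is the rate at which it discards mass during averaging. We regard $W$ as a diagonal operator. By~\eqref{eq:H} the spectrum of $\A+W$ lies in $[0,\Lambda]$, where $\Lambda\triangleq512/\lambda$. The algorithm uses the filter
\[
f(\nu)\triangleq\frac1{1+\e^{\kappa(\nu-1)}},
\]
where $\kappa=\Theta(\log n)$ is an integer with $nU\e^{-\kappa/2}\le c_0$. The remaining parameters are
\[
J\triangleq\log_2U+2,\qquad s_j\triangleq2^{j-5},\qquad\eps\triangleq\frac1{3N},\qquad\alpha\triangleq\frac1{100N\kappa},
\]
and the integers $N,R=\Theta(\log n)$, $q=\Theta(\log^3n)$, $t_{\max}=\Theta(\log^2n/\sqrt\lambda)$ and $T=\Theta(\log n/\sqrt\lambda)$, each with a sufficiently large constant. In particular $N\ge\max\{J,40\}$. Note that $\sum_{j=1}^Js_j\le U$.

A \emph{run} builds $H$ and then performs the \textsc{Damping} and \textsc{Query} steps on it. The \textsc{Seeding} and \textsc{Averaging} steps are subroutines of \textsc{Damping}, and depend on the current potential and on a \emph{scale} $s$. The algorithm makes $R$ independent runs and combines them in the \textsc{Voting} step.

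\medskip
\textbf{The \textsc{Seeding} step:} Every node $v$ draws a fresh uniform vector $\sigma_v\in\{-1,1\}^q$, and sets $x^{(0)}(v)=\sqrt{s/(qd_v)}\;\sigma_v$.

\medskip
\textbf{The \textsc{Averaging} step:} Let $\mathcal{P}\triangleq I-2(\A+W)/\Lambda$, an operator that every node can apply after one exchange with its neighbours. The nodes compute
\[
x^{(1)}=\mathcal{P}x^{(0)},\qquad x^{(t+1)}=2\mathcal{P}x^{(t)}-x^{(t-1)},\qquad x=\sum_{t=0}^{t_{\max}}\eta_t\,x^{(t)}.
\]
Here $\eta_t$ are the coefficients of the expansion $\sqrt{f(\nu)}=\sum_{t\ge0}\eta_t\mathsf{T}_t(1-2\nu/\Lambda)$ in Chebyshev polynomials. Node $u$ ends with a vector $x(u)\in\R^q$.

\medskip
\textbf{The \textsc{Damping} step:} There are $J$ stages, and initially all nodes are \emph{active}. Stage $j$ has scale $s=s_j$ and proceeds as follows.
\begin{enumerate}
\item Active nodes set $W(u)=0$, and the other nodes set $W(u)=3$.
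\item For each $\tau=1,1+\frac1N,\dots,2-\frac1N$ there is an \emph{epoch} of $6/\alpha$ iterations. In an iteration all nodes perform \textsc{Seeding} and \textsc{Averaging}, and then every active node $u$
\begin{itemize}
\item increases $W(u)$ by $\alpha$, if $\|x(u)\|^2>3+\tau+2\eps$ and $W(u)<3$;
\item decreases $W(u)$ by $\alpha$, if $\|x(u)\|^2<3-\tau-2\eps$ and $W(u)>0$.
\end{itemize}
\item Call the resulting potential $W_j$. All nodes perform \textsc{Seeding} and \textsc{Averaging} once more, and $u$ stores its vector as $x_j(u)$. If $\sum_{i\le j}\|x_i(u)\|^2\ge2$, then $u$ stops being active.
\end{enumerate}

\textbf{The \textsc{Query} step:} Let $j(u)$ be the first stage $j$ with $\|x_j(u)\|\ge0.1$, and let $j'(u)$ be the first with $\|x_j(u)\|\ge0.15$; either may be infinite. Every node $p$ with $j(p)<\infty$ owns a \emph{token}, which carries its identifier, $j(p)$ and $x_{j(p)}(p)$. A node $v$ \emph{accepts} this token if
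\begin{equation}\label{eq:accept}
j(p)\le j'(v)\qquad\text{and}\qquad\|x_{j(p)}(v)-x_{j(p)}(p)\|\le0.005.
\end{equation}
In particular, every owner accepts its own token.

The following is repeated $R$ times. Every node $p$ draws an exponential random variable of rate $d_p$, its \emph{rank}, and writes it on its token if it owns one. Initially the nodes hold their own tokens. In each of $T$ steps, every node sends a copy of the token it holds to its neighbours in $H$. Among the token it holds and the received tokens that it accepts, it keeps the one of smallest rank. The nodes that end this repetition with the same token form a \emph{group}, named by the number of the repetition and the identifier on the token.

Every node records when, and from which neighbour, it took each token. For a fixed token these records form a tree rooted at the owner. By replaying the $T$ steps backwards and then forwards, a group can add up numbers held by its members and return the sum to them. All groups can do this at once, as a node takes at most one token per step. In this way every node learns the volume of each of its groups. Its label in this run is the name of its group of largest volume, with ties broken by name. A node in no group takes a label of its own.

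\medskip
\textbf{The \textsc{Voting} step:} Every node concatenates its $R$ labels, padded to equal length, into one string. For every run, each class of that run computes its \emph{signature}: the bitwise majority of the strings of its members, weighted by degree. This is possible because a class is a single node or is contained in a group. A node that obtains the same signature in more than $R/2$ runs outputs it as its final label. Any other node outputs a label of its own.

\subsection{Analysis of the Algorithm}

Plain averaging meets two obstacles. With a constant gap, a walk that is long enough to mix inside a cluster has almost surely left it. The filter $f$ deals with this: it removes the high frequencies, and treats all the low ones alike. The second obstacle is that, after filtering, a cluster of volume $s$ carries values of size about $1/\sqrt s$. Small clusters are therefore much louder than large ones, and what leaks out of them can drown the signal of a large neighbour.

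The potential removes the second obstacle. A node that is too loud for the current scale raises its potential, which pushes the eigenfunctions living near it above the threshold of the filter. We show that this feedback reaches an equilibrium quickly, and that at equilibrium a maximum principle bounds the total loudness of \emph{every} node, summed over \emph{all} scales, by a constant. So an edge leaving a cluster can do only a bounded amount of damage, whatever lies at its other end. This is why neither $k$ nor $\log n$ appears in the error.

We first analyse a single run, and assume that the constructions of $G'$ and $H$ succeed. Constants in $O(\cdot)$ that bound errors are absolute and do not depend on $c_0$, which is chosen last. For a scale $s$ and a potential $W$, let $\psi$ range over an orthonormal eigenbasis of $\A+W$, with eigenvalues $\nu_\psi$. We define the \emph{embedding} and the \emph{load} of a node $u$ by
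\[
y(u)\triangleq\Bigl(\sqrt{sf(\nu_\psi)}\,\psi(u)\Bigr)_\psi\in\R^n,\qquad r(u)\triangleq\|y(u)\|^2.
\]
We will use two elementary properties of the filter: for all $\nu\ge0$,
\begin{equation}\label{eq:filter}
(\nu-2)f(\nu)\le\e^{-\kappa}\qquad\text{and}\qquad1-f(\nu)\le2\nu+\e^{-\kappa/2}.
\end{equation}
The first lemma says that the vectors computed by the nodes have the geometry of the embedding.

\begin{lemma}\label{lem:sketch}
With high probability the following holds in every execution of \textsc{Averaging}. For all nodes $u,v$, and for $(\hat z,z)$ equal to $(x(u),y(u))$ or to $(x(u)-x(v),y(u)-y(v))$,
\begin{equation}\label{eq:sketch}
\bigl|\|\hat z\|-\|z\|\bigr|\le\frac{\eps}{100}(1+\|z\|).
\end{equation}
In particular, $\bigl|\|x(u)\|^2-r(u)\bigr|\le\frac\eps{10}\max\{r(u),1\}$. It suffices to compute with $O(\log n)$-bit numbers.
\end{lemma}
\begin{proof}
On the simply connected domain $\Omega=\{|\operatorname{Im}\nu|<\pi/(2\kappa)\}\cup\{\operatorname{Re}\nu>2\}$ we have $|1+\e^{\kappa(\nu-1)}|\ge1$. So $\sqrt f$ extends to an analytic function on $\Omega$ that is bounded by $1$.

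Let $\zeta=1/(4\kappa\sqrt\Lambda)$, and suppose that $1-2\nu/\Lambda=\cos\omega$ with $|\operatorname{Im}\omega|<\zeta$. Then $\nu=(\xi_1+\mathrm{i}\xi_2)^2$, where $\xi_1+\mathrm{i}\xi_2=\sqrt\Lambda\sin(\omega/2)$ and $|\xi_2|\le1/(4\kappa)$. If $\operatorname{Re}\nu\le2$, then $|\xi_1|\le3/2$ and $|\operatorname{Im}\nu|=2|\xi_1\xi_2|\le3/(4\kappa)$. Hence $\nu\in\Omega$ in all cases. A function that is analytic and bounded by $1$ on the ellipse $\{\cos\omega:|\operatorname{Im}\omega|<\zeta\}$ has Chebyshev coefficients $|\eta_t|\le2\e^{-\zeta t}$~\cite[Theorem~8.1]{Tre13}. So truncating the expansion at $t_{\max}$ changes it on $[0,\Lambda]$ by at most any prescribed inverse polynomial in $n$.

The recurrence gives $x^{(t)}=\mathsf{T}_t(\mathcal{P})x^{(0)}$. Since $\|\mathcal{P}\|\le1$, a rounding error grows by a factor of at most $t+1$ in $t$ steps of the recurrence. Up to an inverse polynomial error at each node, we therefore have
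\[
x(u)=\bigl(\sqrt{f}(\A+W)\,x^{(0)}\bigr)(u)=\frac1{\sqrt q}\sum_v\bigl(\mathbf{O}y(u)\bigr)_v\,\sigma_v,
\]
where $\mathbf{O}$ is the orthogonal matrix $(\sqrt{d_v}\,\psi(v))_{v,\psi}$. The signs are independent of $W$. By the Johnson--Lindenstrauss lemma for random signs~\cite{Ach03}, $q=\Theta(\eps^{-2}\log n)$ coordinates preserve the norms of $n^2$ fixed vectors within a factor $1\pm\eps/200$, with high probability. A union bound over the executions proves~\eqref{eq:sketch}, and squaring gives the bound on the loads.
\end{proof}

We assume from now on that the conclusion of Lemma~\ref{lem:sketch} holds. Within a stage, the \textsc{Damping} step is a noisy descent method for the function
\[
\Psi(W)\triangleq\frac s\kappa\ln\det\bigl(I+\e^{\kappa(I-\A-W)}\bigr)+3\sum_ud_uW(u).
\]
The first term is the free energy of non-interacting fermions, up to sign and scaling, and $f$ is the Fermi--Dirac function. We chose this filter for the sake of the next lemma, whose error term involves only the loads at the current potential.

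\begin{lemma}\label{lem:psi}
Let $r$ be the load for the potential $W$, and let $z\triangleq r-3$. For every $\delta\colon V\to\R$,
\[
\Psi(W)-\Psi(W+\delta)\le\sum_ud_uz(u)\delta(u).
\]
If $|\delta(u)|\le1/\kappa$ for all $u$, then also
\[
\Psi(W)-\Psi(W+\delta)\ge\sum_ud_u\bigl(z(u)\delta(u)-\kappa r(u)\delta(u)^2\bigr).
\]
\end{lemma}
\begin{proof}
The first term of $\Psi$ is $s\tr F(\A+W)$, where $F(\nu)=\kappa^{-1}\ln(1+\e^{\kappa(1-\nu)})$ is convex and $F'=-f$. So $\Psi$ is convex, and its partial derivative in $W(u)$ is $-d_uz(u)$. This gives the first inequality.

For the second, let $X=\kappa(I-\A-W)$ and $X'=-\kappa\delta$. The Golden--Thompson inequality $\tr\e^{X+X'}\le\tr(\e^X\e^{X'})$ holds for all self-adjoint operators~\cite{Bha97}. Apply it to the operators induced by $X$ and $X'$ on each exterior power, and add up the results using $\det(I+B)=\sum_i\tr\wedge^iB$. This yields
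\[
\det(I+\e^{X+X'})\le\det(I+\e^X\e^{X'})=\det(I+\e^X)\cdot\det\bigl(I+\Pi^{1/2}(\e^{X'}-I)\Pi^{1/2}\bigr),
\]
where $\Pi=(I+\e^X)^{-1}\e^X=f(\A+W)$. As $0\preceq\Pi\preceq I$, the last operator is positive definite, and the logarithm of its determinant is at most
\[
\tr\bigl(\Pi(\e^{X'}-I)\bigr)=\frac1s\sum_ud_ur(u)\bigl(\e^{-\kappa\delta(u)}-1\bigr).
\]
It remains to use $\e^{-t}-1\le-t+t^2$ for $|t|\le1$.
\end{proof}

Let $y_j$ and $r_j$ be the embedding and the load for the scale $s_j$ and the potential $W_j$. We need every single node to end a stage in equilibrium, although the loads are known only approximately. This is the purpose of the slowly widening tolerance $\tau$.

\begin{lemma}\label{lem:equilibrium}
Let $u$ be active in stage $j$. If $W_j(u)>0$ then $r_j(u)\ge1$, and if $W_j(u)<3$ then $r_j(u)\le5$.
\end{lemma}
\begin{proof}
Let $\mathcal{B}$ be the set of potentials in $[0,3]^V$ that equal $3$ on the inactive nodes. Write $\|\delta\|_1=\sum_ud_u|\delta(u)|$, and for $W\in\mathcal{B}$ define
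\[
\Gamma_\tau(W)\triangleq\max_{W'\in\mathcal{B}}\bigl\{\Psi(W)-\Psi(W')-\tau\|W'-W\|_1\bigr\}.
\]
This quantity is nonnegative, and it does not increase with $\tau$.

Consider an iteration of the epoch $\tau$, which changes $W$ to $W+\delta$, and put $\tau'=\tau+3\eps=\tau+1/N\le2$. By Lemma~\ref{lem:sketch}, a load of at most $10$ is estimated within $\eps$, and a larger load has an estimate above $9$. As potentials are multiples of $\alpha$, this has two consequences.
\begin{enumerate}
\item[(a)] If $\delta(u)\ne0$, then $\delta(u)$ has the sign of $z(u)$, and $|z(u)|\ge\tau+\eps$.
\item[(b)] If $|z(u)|>\tau'$, and $W(u)$ can be moved within $\mathcal{B}$ in the direction of $z(u)$, then $\delta(u)\ne0$.
\end{enumerate}
In case (a) we have $r(u)\le4|z(u)|\le\frac8\eps(|z(u)|-\tau)$, and so $\kappa\alpha r(u)\le\frac12(|z(u)|-\tau)$. By the second inequality of Lemma~\ref{lem:psi}, the \emph{progress} $\Delta\triangleq\Psi(W)-\Psi(W+\delta)-\tau\|\delta\|_1$ of the iteration satisfies
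\begin{equation}\label{eq:progress}
\Delta\ge\frac\alpha2\sum_{u:\,\delta(u)\ne0}d_u\bigl(|z(u)|-\tau\bigr)\ge\frac\eps2\|\delta\|_1.
\end{equation}
We claim that
\begin{equation}\label{eq:three}
\Gamma_\tau(W+\delta)\le\Gamma_\tau(W)-\Delta,\qquad
\Gamma_{\tau'}(W+\delta)\le\Gamma_{\tau'}(W)+5\Delta,\qquad
\Gamma_{\tau'}(W)\le\frac{6\Delta}\alpha.
\end{equation}
The first inequality follows from $\|W'-W-\delta\|_1\ge\|W'-W\|_1-\|\delta\|_1$. The same argument shows that $\Gamma_{\tau'}$ grows by at most $3\eps\|\delta\|_1-\Delta$, which is at most $5\Delta$ by~\eqref{eq:progress}. For the third inequality, Lemma~\ref{lem:psi} bounds the expression defining $\Gamma_{\tau'}(W)$ by
\[
\sum_ud_u\Bigl(z(u)\bigl(W'(u)-W(u)\bigr)-\tau'\bigl|W'(u)-W(u)\bigr|\Bigr).
\]
By (b), the term of $u$ is positive only if $\delta(u)\ne0$, and then it is at most $3d_u(|z(u)|-\tau)$. So~\eqref{eq:progress} proves the claim.

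Let the epoch lead from $W^{\mathrm{old}}$ to $W^{\mathrm{new}}$, with total progress $\bar\Delta$. One of its $6/\alpha$ iterations has progress at most $\alpha\bar\Delta/6$, and at the start of that iteration $\Gamma_{\tau'}\le\bar\Delta$. By~\eqref{eq:three} we get both
\[
\Gamma_{\tau'}(W^{\mathrm{new}})\le6\bar\Delta\qquad\text{and}\qquad\Gamma_{\tau'}(W^{\mathrm{new}})\le\Gamma_\tau(W^{\mathrm{new}})\le\Gamma_\tau(W^{\mathrm{old}})-\bar\Delta.
\]
Together they give $\Gamma_{\tau'}(W^{\mathrm{new}})\le\frac67\,\Gamma_\tau(W^{\mathrm{old}})$, and $\tau'$ is the tolerance of the next epoch.

At the start of the stage, $\Gamma_1\le3\sum_ud_u|z(u)|\le3(s_jn+3U)=n^{O(1)}$. For a large enough $N=\Theta(\log n)$, the last epoch therefore starts with $\Gamma_\tau<\alpha\eps/2$. An iteration that changes the potential has progress at least $\alpha\eps/2$, and would make $\Gamma_\tau$ negative. So the potential does not change in the last epoch. In that epoch $\tau'=2$, and (b) gives the lemma.
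\end{proof}

Let $Y_j(u)\triangleq(y_1(u),\dots,y_j(u))$, so that $\|Y_j(u)\|^2=\sum_{i\le j}r_i(u)$. Lemma~\ref{lem:equilibrium} gives no upper bound on the load of a node whose potential equals $3$. The next lemma controls these nodes as well. Its proof uses the discrete form of Kato's inequality for Schr\"odinger operators.

\begin{lemma}\label{lem:max}
For every node $u$ and every stage $j$:
\begin{enumerate}
\item if $W_i(u)>0$ for some $i\le j$, then $\|Y_j(u)\|\ge1$;
\item $\|Y_j(u)\|\le5$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sketch} and $N\ge J$, the sum $\sum_{i\le j}\|x_i(u)\|^2$ differs from $\|Y_j(u)\|^2$ by at most $(\|Y_j(u)\|^2+1)/30$. So a node that is inactive after stage $j$ has $\|Y_j(u)\|^2\ge1$, and a node that is still active has $\|Y_j(u)\|^2\le3$. With Lemma~\ref{lem:equilibrium}, this proves the first statement. By looking at the last stage in which $W_j(u)<3$, we also obtain
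\begin{equation}\label{eq:eight}
\sum_{j:\,W_j(u)<3}r_j(u)\le3+5=8.
\end{equation}

Let $\psi$ be an eigenfunction of $\A+W_j$. Since $\frac12(\psi(u)^2-\psi(v)^2)\le\psi(u)(\psi(u)-\psi(v))$, we have
\[
\tfrac12(\A\psi^2)(u)\le\psi(u)\,(\A\psi)(u)=\bigl(\nu_\psi-W_j(u)\bigr)\psi(u)^2.
\]
Multiply by $s_jf(\nu_\psi)$ and sum over $\psi$. By~\eqref{eq:filter} and~\eqref{eq:basis},
\[
\tfrac12(\A r_j)(u)\le\bigl(2-W_j(u)\bigr)r_j(u)+s_j\e^{-\kappa}.
\]
Let $\bar r=\sum_{j\le J}r_j$. Summing over the stages and using~\eqref{eq:eight}, we get
\[
\tfrac12(\A\bar r)(u)\le-\bar r(u)+3\sum_{j:\,W_j(u)<3}r_j(u)+1\le25-\bar r(u).
\]
At a node where $\bar r$ is largest, the left-hand side is nonnegative. Hence $\bar r\le25$ everywhere.
\end{proof}

Up to this point we have used nothing about clusters. Now fix any $\lambda$-cluster $S$, and let
\[
b\triangleq\frac{72\,\partial_{G'}(S)}\lambda+c_0.
\]
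Theorem~\ref{thm:sparse} and~\eqref{eq:cluster} give $\partial_{G'}(S)\le2c_0\lambda\vol(S)$. Together with Lemma~\ref{lem:fdv}, this shows that
\begin{equation}\label{eq:b}
\sum_{u\in S,\,v\notin S}a(u,v)+c_0\le b\le145\,c_0\vol(S).
\end{equation}
Moreover, by~\eqref{eq:cluster} and~\eqref{eq:H},
\begin{equation}\label{eq:six}
\langle g,\A g\rangle_d\ge6\|g\|_d^2\qquad\text{if $g$ vanishes outside $S$ and }\langle g,\one_S\rangle_d=0.
\end{equation}
Let $j$ be the stage with $\vol(S)/16<s_j\le\vol(S)/8$, and write $Y=Y_j$. For $i\le j$ let $\mu_i\triangleq\sum_{u\in S}d_uy_i(u)/\vol(S)$, and let $\mu\triangleq(\mu_1,\dots,\mu_j)$ be the centre of $S$. With $\Pi_i\triangleq f(\A+W_i)$, the definitions give
\begin{equation}\label{eq:kernel}
\langle y_i(v),\mu_i\rangle=\frac{s_i}{\vol(S)}(\Pi_i\one_S)(v),\qquad\|\mu_i\|^2=\frac{s_i}{\vol(S)^2}\langle\one_S,\Pi_i\one_S\rangle_d\le\frac{s_i}{\vol(S)}.
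\end{equation}
In particular $\|\mu\|\le1/2$. Let $B\subseteq S$ be the set of nodes of $S$ with $W_i(u)>0$ for some $i\le j$. By Lemma~\ref{lem:max},
\begin{equation}\label{eq:B}
\|Y(u)-\mu\|\ge\tfrac12\ge\|\mu\|\qquad\text{for all }u\in B.
\end{equation}
We show that the embedding of $S$ is concentrated around its centre.

\begin{lemma}\label{lem:concentration}
It holds that
\[
\sum_{u\in S}d_u\|Y(u)-\mu\|^2\le31b\qquad\text{and}\qquad\sum_{\{u,v\}\subseteq S}a(u,v)\|Y(u)-Y(v)\|^2\le186b.
\]
\end{lemma}
\begin{proof}
Let $\psi$ be one of the eigenfunctions of $\A+W_i$, where $i\le j$. Let $\bar\psi$ be its degree-weighted mean on $S$, and let $g=(\psi-\bar\psi)\one_S$. Then $\langle g,\psi\rangle_d=\|g\|_d^2\le1$. The function $\psi-g$ equals $\bar\psi$ on $S$ and $\psi$ elsewhere, so only the edges leaving $S$ contribute to $\langle g,\A(\psi-g)\rangle_d$. Taking the inner product of $(\A+W_i)\psi=\nu_\psi\psi$ with $g$, we find
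\[
\langle g,\A g\rangle_d=\nu_\psi\|g\|_d^2+\sum_{u\in S,\,v\notin S}a(u,v)\,g(u)\bigl(\psi(v)-\bar\psi\bigr)-\sum_{u\in B}d_uW_i(u)\bigl(g(u)^2+\bar\psi\,g(u)\bigr).
\]
We multiply this identity by $s_if(\nu_\psi)$, and sum over all $\psi$ and all $i\le j$. Let $\mathcal{E}$ and $\mathcal{V}$ be the resulting weighted sums of $\langle g,\A g\rangle_d$ and of $\|g\|_d^2$. Then $\mathcal{V}$ is the first sum in the lemma, $\mathcal{E}$ is at least the second, and $\mathcal{E}\ge6\mathcal{V}$ by~\eqref{eq:six}. We bound the three terms on the right in turn.

By~\eqref{eq:filter}, the first term contributes at most $2\mathcal{V}+nU\e^{-\kappa}\le2\mathcal{V}+c_0$. By Lemma~\ref{lem:max} and~\eqref{eq:b}, the second contributes
\[
\sum_{u\in S,\,v\notin S}a(u,v)\,\langle Y(u)-\mu,\,Y(v)-\mu\rangle\le5.5^2\,(b-c_0).
\]
In the third term we drop $-W_i(u)g(u)^2\le0$. By the Cauchy--Schwarz inequality and~\eqref{eq:B}, what remains is
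\[
-\sum_{u\in B}d_u\sum_{i\le j}W_i(u)\,\langle\mu_i,\,y_i(u)-\mu_i\rangle\le3\sum_{u\in B}d_u\|\mu\|\,\|Y(u)-\mu\|\le3\mathcal{V}.
\]
Altogether $6\mathcal{V}\le\mathcal{E}\le5\mathcal{V}+31b$, which implies both bounds.
\end{proof}

Next, the centre is far from the origin, and few nodes outside $S$ are correlated with it.

\begin{lemma}\label{lem:separation}
It holds that $\|\mu_j\|\ge1/5$ and $\sum_{v\notin S}d_v\sum_{i\le j}\langle y_i(v),\mu_i\rangle^2=O(b)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:B} and Lemma~\ref{lem:concentration}, $\vol(B)\le124b$. So for $i\le j$ we have $\langle\one_S,(\A+W_i)\one_S\rangle_d\le b+3\vol(B)=O(b)$. As $0\le1-f\le1$, the second inequality of~\eqref{eq:filter} gives
\[
\|\one_S-\Pi_i\one_S\|_d^2\le\langle\one_S,(I-\Pi_i)\one_S\rangle_d\le O(b)+\e^{-\kappa/2}\vol(S)=O(b).
\]
In particular $\sum_{v\notin S}d_v(\Pi_i\one_S)(v)^2=O(b)$. The second claim follows from~\eqref{eq:kernel}, because $\sum_{i\le j}(s_i/\vol(S))^2\le1$. By~\eqref{eq:kernel} and~\eqref{eq:b} we also have $\|\mu_j\|^2\ge(1-O(c_0))/16\ge1/25$.
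\end{proof}

We turn to the \textsc{Query} step. Define the \emph{core} of $S$ by
\[
Z\triangleq\{u\in S:\|Y(u)-\mu\|<0.002\}.
\]
Let $Z^+$ be the set of nodes that accept some token which is also accepted by a node of $Z$.

\begin{lemma}\label{lem:accept}
Every node of $Z$ owns a token, and all nodes of $Z$ accept it. Moreover, $\vol(S\setminus Z)=O(b)$ and $\vol(Z^+\setminus S)=O(b)$.
\end{lemma}
\begin{proof}
The bound on $\vol(S\setminus Z)$ follows from Lemma~\ref{lem:concentration}. By Lemma~\ref{lem:max} and $N\ge40$, the error in~\eqref{eq:sketch} is at most $0.001$ for the stored vectors $x_i$ and their differences.

Let $u,p\in Z$. Then $\|x_j(u)\|\ge\|\mu_j\|-0.003>0.15$, so $j'(u)\le j$. For all $i\le j$ we have $\|x_i(u)-x_i(p)\|\le0.005$. Taking $i=j'(u)$ gives $\|x_i(p)\|\ge0.145$, and hence $j(p)\le j'(u)$. So $p$ owns a token and $u$ accepts it.

Now suppose that $u\in Z$ and $v\in V$ both accept the token of an arbitrary node $p$, and let $i=j(p)$. Then $i\le j'(u)\le j$. By~\eqref{eq:accept}, $\|x_i(u)\|\ge0.095$ and $\|x_i(u)-x_i(v)\|\le0.01$. It follows that $\|\mu_i\|\ge0.092$ and $\|y_i(v)-\mu_i\|\le0.013$, and so
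\[
\langle y_i(v),\mu_i\rangle\ge\|\mu_i\|\,(\|\mu_i\|-0.013)\ge0.007.
\]
By Lemma~\ref{lem:separation}, the nodes $v\notin S$ for which this holds for some $i\le j$ have volume $O(b)$.
\end{proof}

Tokens travel only through nodes that accept them, so we need short paths inside the core. We find them by applying the Chebyshev argument of Chung et al.~\cite{CFM94} to the restriction of $\A$.

\begin{lemma}\label{lem:diameter}
There is a set $Z^-\subseteq Z$ with $\vol(S\setminus Z^-)=O(b)$ such that any two nodes of $Z^-$ are at distance at most $T$ in $H[Z]$.
\end{lemma}
\begin{proof}
Let $h(u)=\max\{0,1-500\|Y(u)-\mu\|\}$ for $u\in S$, and $h(u)=0$ otherwise. This function vanishes outside $Z$. By Lemma~\ref{lem:concentration} and~\eqref{eq:b}, $\|\one_S-h\|_d^2=O(b)$ and $\langle h,\A h\rangle_d=O(b)$.

Let $\A_Z$ be the principal submatrix of $\A$ indexed by $Z$. The Rayleigh quotient of $h$ is $O(c_0)$, so the smallest eigenvalue of $\A_Z$ is at most $1$. By~\eqref{eq:six}, all its other eigenvalues lie in $[6,\Lambda]$. Let $\psi_1$ be its first unit eigenfunction, and let $h_1$ be the projection of $h$ on $\psi_1$. Then $\|h-h_1\|_d^2\le\langle h,\A h\rangle_d/6$, and so $\|\one_S-h_1\|_d^2=O(b)$. Hence the set $Z^-\triangleq\{u\in Z:h_1(u)\ge1/2\}$ satisfies $\vol(S\setminus Z^-)=O(b)$. For $u,v\in Z^-$ we have
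\[
\psi_1(u)\psi_1(v)=\frac{h_1(u)h_1(v)}{\|h_1\|_d^2}\ge\frac1{4U}.
\]
The polynomial $P(\nu)=\mathsf{T}_T\bigl(\frac{\Lambda+6-2\nu}{\Lambda-6}\bigr)$ is bounded by $1$ in absolute value on $[6,\Lambda]$. On $[0,1]$ it is at least $\mathsf{T}_T(1+10/\Lambda)$, which exceeds $4U$ by the choice of $T$. Summing over an orthonormal eigenbasis of $\A_Z$, and using~\eqref{eq:basis} on $Z$, we obtain
\[
\sum_\psi P(\nu_\psi)\psi(u)\psi(v)>1-\sum_\psi|\psi(u)\psi(v)|\ge0.
\]
So the $(u,v)$ entry of $P(\A_Z)$ is nonzero. As $P$ has degree $T$, there is a path of length at most $T$ from $u$ to $v$ in $H[Z]$.
\end{proof}

We can now state the guarantee of a run. There may be exponentially many $\lambda$-clusters, so we take care that the random events we rely on do not depend on $S$.

\begin{lemma}\label{lem:run}
There is an absolute constant $C_1$ such that, with high probability, for every $\lambda$-cluster $S$ the run has a class $K(S)$ with
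\[
\vol(K(S)\sd S)\le\frac{C_1\,\partial_{G'}(S)}\lambda\le\frac{\vol(S)}{100}.
\]
\end{lemma}
\begin{proof}
Condition on everything that precedes the \textsc{Query} step. Its $R$ repetitions are then independent and identically distributed. For a node $u$, let $\mathrm{med}(u)$ be the largest integer such that, with probability at least $1/2$, the group of $u$ in one repetition has at least this volume; a missing group has volume $0$. With probability at least $1-n2^{-R}$, every node $u$ attains a volume of at least $\mathrm{med}(u)$ in some repetition. Assume that this happens, and fix $S$.

In one repetition, the node of smallest rank in $Z^+$ lies in $Z^-$ with probability $\vol(Z^-)/\vol(Z^+)=1-O(c_0)$. This remains at least $1/2$ when ranks are rounded to $O(\log n)$ bits and ties are broken by identifier. Every token accepted by a node of $Z$ has its owner in $Z^+$. So, in this event, every node of $Z$ keeps the token of that node from the moment it receives it, and by Lemma~\ref{lem:diameter} the token reaches all of $Z^-$. Hence $\mathrm{med}(u)\ge\vol(Z^-)$ for $u\in Z^-$, and some group that meets $Z$ has volume at least $\vol(Z^-)$.

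Among the groups of all repetitions that meet $Z$, let $K^\ast$ be the one of largest volume, with ties broken by name. Then $K^\ast\subseteq Z^+$, and every node of $K^\ast\cap Z$ takes the name of $K^\ast$ as its label. The class $K$ with this label satisfies $K^\ast\cap Z\subseteq K\subseteq Z^+$, and
\[
\vol(K^\ast\cap Z)\ge\vol(Z^-)-\vol(Z^+\setminus Z)\ge\vol(S)-O(b).
\]
Thus $\vol(K\sd S)\le C_2b=72C_2\,\partial_{G'}(S)/\lambda+C_2c_0$ for an absolute constant $C_2$. The left-hand side is an integer, and $C_2c_0\le1/2$ for small $c_0$. So the first inequality of the lemma holds with $C_1=144C_2$. The second follows from $\partial_{G'}(S)\le2c_0\lambda\vol(S)$.
\end{proof}

It remains to replace the sampled boundary $\partial_{G'}(S)$ by the true one, for all clusters at once. This is what the \textsc{Voting} step does.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a run \emph{successful} if the conclusion of Lemma~\ref{lem:run} holds. The class $K(S)$ is then unique, since it contains most of $S$. Let $\mathrm{err}(S)\triangleq10C_1\partial_G(S)/\lambda$, and call a successful run \emph{accurate for $S$} if $\vol(K(S)\sd S)\le\mathrm{err}(S)$. As $\mathbf{E}[\partial_{G'}(S)]=\partial_G(S)$, Markov's inequality shows that a run is accurate for a fixed $S$ with probability at least $0.8$.

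Fix, for the analysis only, one successful outcome of a run. Call two $\lambda$-clusters \emph{equivalent} if they have the same class in this outcome; there are at most $n$ equivalence classes. Equivalent clusters satisfy $\vol(S\sd S')\le(\vol(S)+\vol(S'))/100$. In any successful run we therefore have
\[
\vol(K(S)\sd K(S'))\le\frac{\vol(S)+\vol(S')}{50}<\vol(K(S))+\vol(K(S')),
\]
so $K(S)$ and $K(S')$ intersect, and hence coincide. With positive probability a run is accurate for both $S$ and $S'$. It follows that
\begin{equation}\label{eq:equivalent}
\vol(S\sd S')\le\mathrm{err}(S)+\mathrm{err}(S').
\end{equation}
From each equivalence class choose a representative $S^\ast$ with the smallest boundary. By the Chernoff bound, with high probability all $R$ runs are successful, and for each representative at least $2R/3$ of them are accurate. Assume that this is the case.

Let $K_1,\dots,K_R$ be the classes of a representative $S^\ast$ in the $R$ runs. Any two of them share a volume of at least $0.98\vol(S^\ast)$, which is more than half the volume of either. So they all have the same signature, namely the concatenation of their $R$ labels. No other class of run $\ell$ has this signature, because the $\ell$-th block of its signature is its own label. The final class $A$ with this label therefore consists exactly of the nodes that lie in more than $R/2$ of the sets $K_\ell$.

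A node of $A\sd S^\ast$ lies in $K_\ell\sd S^\ast$ for at least $R/2$ runs, of which at least $R/6$ are accurate. Hence $\vol(A\sd S^\ast)\le6\,\mathrm{err}(S^\ast)$. By~\eqref{eq:equivalent}, every $S$ equivalent to $S^\ast$ has $\vol(A\sd S)\le8\,\mathrm{err}(S)$. This is the claimed bound, with $C=80C_1$. Since $C$ does not depend on $c_0$, we can take $c_0\le1/(10C)$.

Finally we count the rounds. A run performs $O(JN/\alpha)=O(\log^4n)$ executions of \textsc{Averaging}, each taking $O(qt_{\max})=O(\log^5n/\sqrt\lambda)$ CONGEST rounds on $H$. The \textsc{Query} step and the run's share of the \textsc{Voting} step take $O(RTq)$ such rounds. Including the construction of $H$ and the simulation by gossip, the $R$ runs take $O(\log^{14}n/\sqrt\lambda)$ rounds. The nodes follow this schedule even if one of the random events fails, and each gossip round has at most $2n$ messages.
\end{proof}

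\begin{proof}[Proof of Corollary~\ref{cor:main}]
We have $\phi_G(S_i)\le\lambda_{k+1}/\Upsilon_G(k)\le c_0\lambda<1$, so $|S_i|\ge2$. By Lemma~\ref{lem:gap}, $\gamma_G(S_i)\ge\lambda_{k+1}/2\ge\lambda$. Thus every $S_i$ is a $\lambda$-cluster, and Theorem~\ref{thm:main} gives a class $A_i$ with relative error at most $4C/\Upsilon_G(k)\le1/10$. As most of the volume of $A_i$ lies in $S_i$, these classes are distinct.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both parts of Theorem~\ref{thm:lower} start from the same base graph. Let $s=\lfloor c'/\sqrt\lambda\rfloor$ for a small constant $c'$. If $c$ is small enough, then $12\le s\le\sqrt n$. Let $M=\Theta(n/s)$ be even. Take a $3$-regular expander on $M$ nodes and delete an edge that lies on a cycle. Every cut keeps at least half of its edges, so the result $X$ is still an expander. Hence every function $g$ on $X$, with mean $\bar g$, satisfies
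\begin{equation}\label{eq:expander}
\sum_x(g(x)-\bar g)^2=O(1)\cdot\sum_{\{x,x'\}\in E(X)}(g(x)-g(x'))^2.
\end{equation}
The \emph{base graph} consists of two copies of $X$, in which each of the two nodes of degree $2$ is joined to its own copy. It is $3$-regular.

We will turn the two copies into sets $S_1,S_2$ of $\Theta(n)$ nodes each, joined by $O(1)$ edges. For a function $g$ on $S_i$, let $\mathcal{E}(g)$ be the sum of $(g(u)-g(v))^2$ over the edges inside $S_i$. In both constructions we will check that
\begin{equation}\label{eq:poincare}
\min_{t\in\R}\sum_{u\in S_i}d_u(g(u)-t)^2=O(s^2)\cdot\mathcal{E}(g).
\end{equation}
For small $c'$ this gives $\gamma_G(S_i)\ge\lambda$. It also gives $\lambda_3\ge\lambda$, since the functions with mean zero on both sets form a space of codimension $2$. Moreover $\phi_G(S_i)=O(1/n)\le c_0\lambda$ for small $c$. So the graphs are of the kind required by the theorem.

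\subsection{Rounds}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:lower}]
Replace every edge inside the two copies of $X$ by a path of length $s$. If $\mathcal{E}_P$ is the part of $\mathcal{E}(g)$ on one such path, any two values of $g$ on the path have squared difference at most $s\mathcal{E}_P$. Let $\bar g$ be the mean of $g$ over the nodes of $X$. Then
\[
\sum_{u\in S_i}d_u(g(u)-\bar g)^2=O(s)\sum_x(g(x)-\bar g)^2+O(s^2)\,\mathcal{E}(g),
\]
and~\eqref{eq:expander} gives~\eqref{eq:poincare}.

Number the ports of the two halves in the same way, and assign the identifiers by a uniformly random permutation. Suppose that the algorithm stops after $t\le\frac s4\log_2M$ rounds. Choose $u,v\in S_1$ independently, with probability proportional to degree, and let $v'\in S_2$ be the copy of $v$. A ball of radius $2t+2$ has $O(s\,3^{2t/s})=o(sM)$ nodes. So, with probability $1-o(1)$, the nodes $u$ and $v$ are at distance more than $2t+2$ from each other and from $S_2$. For any such $u,v$, the views of radius $t$ of the pair $(u,v)$, including identifiers and random bits, have the same joint distribution as those of $(u,v')$. Writing $\ell_u$ for the label of $u$, we get
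\[
\bigl|\mathbf{P}[\ell_u=\ell_v]-\mathbf{P}[\ell_u=\ell_{v'}]\bigr|=o(1).
\]
When the algorithm succeeds, $A_1\ne A_2$ and each $A_i$ contains at least $0.9$ of the volume of $S_i$. So $\mathbf{P}[\ell_u=\ell_v]$ and $\mathbf{P}[\ell_u\ne\ell_{v'}]$ are both at least $0.9^3>0.7$, a contradiction. Hence the algorithm needs more than $\frac s4\log_2M=\Omega(\log n/\sqrt\lambda)$ rounds.
\end{proof}

\subsection{Messages}

As in~\cite{GRS18}, we replace the nodes of the base graph by cliques, and hide its edges among the edges of the cliques.

\begin{proof}[Proof of the second part of Theorem~\ref{thm:lower}]
Take $2M$ disjoint cliques of $s$ nodes, with fixed identifiers and port numbers. Place them at the nodes of the base graph by a uniformly random bijection. Independently, each clique chooses a uniformly random ordered triple of distinct edges, its \emph{special} edges, one for each edge of the base graph at its position. For every edge of the base graph, with special edges $\{u,v\}$ and $\{u',v'\}$ listed in order of identifiers, replace these two edges by $\{u,u'\}$ and $\{v,v'\}$, keeping the port numbers. We call this pair of new edges a \emph{link}. The graph is $(s-1)$-regular, and the initial knowledge of the nodes does not depend on the random choices.

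To check~\eqref{eq:poincare}, let $g_Q$ be the mean of $g$ on a clique $Q$, and let $\mathcal{E}_Q$ be the part of $\mathcal{E}(g)$ inside $Q$. A clique with three edges removed has second Laplacian eigenvalue at least $s-6\ge s/2$, so $\sum_{u\in Q}(g(u)-g_Q)^2\le2\mathcal{E}_Q/s$. If an edge $\{u,u'\}$ joins $Q$ to $Q'$, it follows that $(g_Q-g_{Q'})^2\le3(\mathcal{E}_Q+(g(u)-g(u'))^2+\mathcal{E}_{Q'})$. With $\bar g$ the mean of $g$ on $S_i$, \eqref{eq:expander} gives
\[
\sum_{u\in S_i}d_u(g(u)-\bar g)^2\le2\,\mathcal{E}(g)+s^2\sum_Q(g_Q-\bar g)^2=O(s^2)\,\mathcal{E}(g).
\]

Condition on the random bits of the algorithm, and process its messages one at a time, ordered by round, sender and port. A message \emph{tests} the edge of the original clique that corresponds to its port. We reveal whether this edge is special. If it is, we reveal its link: the two cliques, their positions, and the two special edges with their places in the triples. The revealed information determines the execution so far, and in the end it determines the labels. It fixes some values of the bijection, and otherwise it constrains each triple separately. Conditioned on it, the remaining cliques are thus placed uniformly at the remaining positions, and the unrevealed special edges of a clique are uniform among its edges that have been neither tested nor revealed.

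Call a clique \emph{exhausted} once half of its edges have been tested or revealed. A message from a clique that is not exhausted reveals a new link with probability at most $12/(s(s-1))$. An exhausted clique has sent $\Omega(s^2)$ messages and has only three links. So, if the algorithm sends at most $c''Ms^2$ messages in expectation, the expected number of revealed links is $O(c''M)$. For a small constant $c''$, with probability at least $0.9$ the positions of at most $M/50$ cliques are ever revealed.

Condition on the revealed information in such an execution. The labels are now fixed. The set of cliques that form $S_1$ is uniform over at least $\binom{2M'}{M'}\ge2^{1.9M}$ possibilities, where $M'=\lceil0.98M\rceil$. If the algorithm succeeds, $A_1$ contains at least $45\%$ of all nodes, so it is one of at most two classes. Moreover, the set of cliques forming $S_1$ differs in at most $M/5$ cliques from the set of cliques that have more than half of their nodes in $A_1$. Hence the algorithm succeeds for at most
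\[
2\sum_{i\le M/5}\binom{2M}i\le2^{M+1}
\]
of the possibilities. Its overall probability of success is at most $0.1+o(1)$, a contradiction. So on some graph of the family it sends more than $c''Ms^2=\Omega(n/\sqrt\lambda)$ messages in expectation.
\end{proof}

\end{document}
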